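# Minibatches Can Be Exponentially Harmful: Tight Rates for Quasi-Convex Losses with a Common Minimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Hazan, Levy and Shalev-Shwartz proved that Stochastic Normalized Gradient Descent (SNGD) converges whenever minibatch averages are locally quasi-convex. They proposed that this condition is plausible when the sampled losses are quasi-convex and share a minimizer.

We determine what any algorithm can achieve on such losses. For a fixed dimension $d\ge2$, a fixed minibatch size $b$, and Lipschitz strictly quasi-convex losses, the number of minibatch gradients needed to reach error $\epsilon$ is
$$\tilde\Theta\big(\epsilon^{-\frac{b(d-1)}{b+d-2}}\big).$$
We also find the exponent for smooth losses. In high dimension, every sample added to the minibatch multiplies the number of iterations by roughly $1/\epsilon$.

Averaging two losses can already be intractable. We construct pairs of smooth strictly quasi-convex functions with the same unique minimizer whose average takes $2^{\Omega(d)}$ exact queries to minimize to constant accuracy. SNGD with one sample per step needs only a constant number of steps on them.

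## 1 Introduction

Normalized Gradient Descent (NGD) minimizes a Lipschitz strictly quasi-convex function in $O(1/\epsilon^2)$ steps, however flat its plateaus are (Nesterov, 1984). Hazan, Levy and Shalev-Shwartz (2015), henceforth HLS, extended this guarantee to stochastic objectives $f=\mathbf E\,\psi$. Their theorem assumes that all sufficiently large minibatches have an average that is *strictly locally quasi-convex* (SLQC) with high probability.

That assumption concerns averages, and one would like to derive it from a property of the individual losses. Quasi-convexity is not enough, because a sum of quasi-convex functions can have exponentially many local minima. HLS (Section 5) therefore point to quasi-convex losses that share a global minimizer. This is the realizable, or interpolation, regime. It includes the noiseless generalized linear model, for which they verify the SLQC property.

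The regime looks benign. If the losses are strictly quasi-convex, every stationary point of $f$ is a global minimum, and no stochastic gradient ever points away from the solution. We show that the guarantee of HLS nevertheless cannot be extended to it, by SNGD or by any other method. The obstacle is the minibatch itself: one loss with an uninformative gradient can hide the gradients of all the others.

Our contributions:

- We find the minimax rate for every minibatch size $b$ and dimension $d\ge2$. Up to a factor polynomial in $b$, $d$ and $\log T$, the error after $T$ queries is $T^{-\rho}$, where
$$\rho=\frac1b+\Big(1-\frac1b\Big)\min\Big\{1,\frac{\alpha}{d-1}\Big\}.\tag{1}$$
Here $\alpha=1$ for Lipschitz losses and $\alpha=2$ for smooth losses.

- We show that every algorithm needs $\Omega(\min\{(c/\epsilon)^b,4^d\})$ minibatch queries. With $b=1$, SNGD needs $O(1/\epsilon^2)$ in every dimension. The lower bound holds with exact arithmetic and with access to function values.

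- We construct averages of two smooth losses with a common minimizer that require $\Omega(4^d)$ queries, even when each query reveals the objective in a neighborhood of the query point.

- We attain the rate (1) with an ellipsoid method that also searches a random slice of its ellipsoid.

### 1.1 Related Work

HLS prove that SNGD can fail when the minibatch is too *small*, using convex losses without a common minimizer. Our bounds go in the opposite direction and apply to all algorithms. The example with many local minima is due to Auer, Herbster and Warmuth (1996). It does not apply here, since our objectives have no spurious stationary points.

For convex losses in the interpolation regime, larger minibatches reduce the number of iterations until the benefit saturates (Ma, Bassily and Belkin, 2018; Woodworth and Srebro, 2021). Two known results do show that averaging gradients loses information. Amir, Carmon, Koren and Livni (2021) show that full-batch methods need $\Omega(1/\epsilon^4)$ iterations to generalize in stochastic convex optimization, against $O(1/\epsilon^2)$ for SGD. Abbe, Kamath, Malach, Sandon and Srebro (2021) show that minibatch SGD is no stronger than statistical queries when gradients have low precision relative to the batch size. The first separation is polynomial, and the second relies on rounding.

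Our objectives satisfy the Minty condition $\langle\nabla f(x),x-x^*\rangle\ge0$. Under this condition, Anagnostides, Farina, Sandholm and Zhang (2025) find approximately stationary points in polynomial time, using an ellipsoid method with strict cuts. They also prove an $\Omega(2^d)$ bound for finding a Minty solution of a general operator. Lee and Valiant (2016) show that the gradients of a star-convex function can reveal nothing about one coordinate of its minimizer. These are the closest precedents for Theorem 4.2. What is added there is that the hard function splits into two strictly quasi-convex summands, each of which is easy. We know of no earlier result on how the minimax rate for this class depends on $b$.

We use several classical tools: nested hard instances and hidden wells (Nemirovski and Yudin, 1983), and shallow cuts (Grötschel, Lovász and Schrijver, 1988). A rate of order $T^{-1/b}$ can also be obtained by combining Lemma 3.1 with the low-regret cutting-plane methods of Gollapudi et al. (2021). The slice search is what gives the second term of (1).

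## 2 Definitions and Notations

The norm is Euclidean, and $\mathbb B(x,r)$ is the closed ball of radius $r$ around $x$. Throughout, $d\ge2$ and $k=d-1$. The letters $c,C$ denote positive absolute constants, which we do not optimize. The first two definitions are those of HLS.

**Definition 2.1 (Strict quasi-convexity).** A differentiable function $\psi$ is *strictly quasi-convex* if $\psi(y)\le\psi(x)$ implies $\langle\nabla\psi(x),y-x\rangle\le0$, and $\nabla\psi$ vanishes only at global minima.

**Definition 2.2 (SLQC).** A function $f$ is $(\epsilon,\kappa,x^*)$-*SLQC* at $x$ if either $f(x)-f(x^*)\le\epsilon$, or $\nabla f(x)\ne0$ and $\langle\nabla f(x),x-x^*\rangle\ge(\epsilon/\kappa)\|\nabla f(x)\|$.

**Definition 2.3 (Instances).** Let $\alpha\in\{1,2\}$. An *$\alpha$-loss centered at $x^*$* is a continuously differentiable, strictly quasi-convex, $1$-Lipschitz function $\psi:\mathbb R^d\to[0,1]$ with $\psi(x^*)=0$. For $\alpha=2$ we also require $\nabla\psi$ to be $1$-Lipschitz. An *$\alpha$-instance* is a distribution $\mathcal D$ over $\alpha$-losses that are all centered at one unknown point $x^*\in\mathbb B(0,1)$. Its objective is $f=\mathbf E_{\psi\sim\mathcal D}\,\psi$.

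Thus $\min f=0$, and every loss satisfies
$$\psi(x)\le\|x-x^*\|^\alpha,\qquad\|\nabla\psi(x)\|\le\|x-x^*\|^{\alpha-1}.\tag{2}$$

We use the oracle of HLS. At step $t$ the algorithm chooses any $x_t\in\mathbb R^d$. A fresh minibatch $\psi_1,\dots,\psi_b\sim\mathcal D$ is drawn independently, and the algorithm receives the value and gradient of $f_t=\frac1b\sum_i\psi_i$ at $x_t$. After at most $T$ queries it outputs a point $\bar x$. The minimax error is
$$R_\alpha(T,b,d)=\inf_{\text{randomized algorithms}}\ \sup_{\alpha\text{-instances}}\ \mathbf E f(\bar x).$$

## 3 Quasi-Convex Losses with a Common Minimizer

A minibatch gradient always defines a half-space containing $x^*$. However, its guaranteed margin is only the *smallest* loss in the minibatch.

**Lemma 3.1.** *Every loss satisfies $\langle\nabla\psi(x),x-x^*\rangle\ge\psi(x)\|\nabla\psi(x)\|$. Consequently, $g=\frac1b\sum_i\nabla\psi_i(x)$ satisfies*
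$$\langle g,x-x^*\rangle\ge\|g\|\min_i\psi_i(x),$$
*and $g\ne0$ whenever some $\psi_i(x)$ is positive.*

*Proof.* The first claim is trivial if $\nabla\psi(x)=0$. Otherwise let $y=x^*+\psi(x)\nabla\psi(x)/\|\nabla\psi(x)\|$. The Lipschitz property gives $\psi(y)\le\psi(x)$. Hence $\langle\nabla\psi(x),y-x\rangle\le0$, which is the claim.

Averaging gives $\langle g,x-x^*\rangle\ge\frac1b\sum_i\psi_i(x)\|\nabla\psi_i(x)\|$. The right side is at least $\|g\|\min_i\psi_i(x)$. By strictness, it is positive if some $\psi_i(x)>0$. ∎

In particular, every loss is nondecreasing along rays from $x^*$. The distance argument of HLS now gives a guarantee for SNGD that deteriorates with $b$.

**Proposition 3.1.** *Run SNGD, $x_{t+1}=x_t-\eta g_t/\|g_t\|$ with $g_t=\nabla f_t(x_t)$, from $x_1=0$ with $\eta=T^{-1/2}$. Stay in place when $g_t=0$. A uniformly random iterate $\bar x$ satisfies $\mathbf Ef(\bar x)\le T^{-1/(2b)}$.*

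*Proof.* Let $m_t$ be the smallest loss of the $t$-th minibatch at $x_t$. Lemma 3.1 gives
$$\|x_{t+1}-x^*\|^2\le\|x_t-x^*\|^2-2\eta m_t+\eta^2,$$
so $\sum_tm_t\le\sqrt T$. By Jensen's inequality,
$$\mathbf E[m_t\mid x_t]=\int_0^1\Pr_\psi[\psi(x_t)>v]^b\,dv\ge f(x_t)^b.$$
Therefore $(\mathbf Ef(\bar x))^b\le\mathbf E[f(\bar x)^b]\le T^{-1/2}$. ∎

Our main theorem shows that deterioration with $b$ is unavoidable.

**Theorem 3.1.** *For all $\alpha\in\{1,2\}$, $d\ge2$ and $b,T\ge1$, with $\rho$ as in (1),*
$$\frac cb\,T^{-\rho}\ \le\ R_\alpha(T,b,d)\ \le\ Cd^4\log^3(2dT)\,T^{-\rho}.$$

We prove the lower bound in Section 4 and the upper bound in Section 5.

**Remark 1.** For fixed $b$ and $d$, the query complexity is $\tilde\Theta(\epsilon^{-1/\rho})$, with the following exponents.

| Losses | $1/\rho$ | $b=1$ | $d\to\infty$ | $b\to\infty$ |
|---|---|---|---|---|
| Lipschitz, $d\ge2$ | $\frac{b(d-1)}{b+d-2}$ | $1$ | $b$ | $d-1$ |
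| Smooth, $d\ge3$ | $\frac{b(d-1)}{2b+d-3}$ | $1$ | $b$ | $\frac{d-1}2$ |

Minibatching leaves the exponent unchanged exactly when $d\le\alpha+1$. In every higher dimension, each additional sample makes it strictly worse.

## 4 Lower Bounds

Our instances mix two kinds of losses. A *needle*, drawn with probability $q$, has a well of radius $r$ around $x^*$ and a very gentle slope elsewhere. A *mask* has a much larger gradient, which helps to locate only the first coordinate of $x^*$. To learn the other coordinates, the algorithm must either draw a minibatch with no mask or query a needle inside its well.

### 4.1 Main Results

**Theorem 4.1.** *Let $q\in(0,1)$ and $r\in(0,1/8]$ satisfy*
$$10\,Tq^b\le1,\qquad10\,T\min\{1,bq\}\,(2r)^{k}\le1.\tag{3}$$
*There is a random $\alpha$-instance on which every algorithm that makes $T$ queries has $f(\bar x)\ge qr^\alpha/16$ with probability at least $1/2$.*

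*Proof of the lower bound in Theorem 3.1.* If $\alpha\le k$, take $q=(10T)^{-1/b}$ and $r=\frac18(10Tbq)^{-1/k}$. Then (3) holds, and
$$qr^\alpha=8^{-\alpha}b^{-\alpha/k}(10T)^{-\rho}\ge\frac{T^{-\rho}}{640\,b}.$$
If $\alpha>k$, then $\rho=1$, and the choice $q=1/(10bT)$, $r=1/8$ gives the same bound. ∎

Taking $\alpha=2$, $r=1/8$ and $q=2^{10}\epsilon$ gives the following.

**Corollary 4.1.** *Let $\epsilon<2^{-10}$. An algorithm that achieves $f(\bar x)<\epsilon$ with probability greater than $1/2$ on every $2$-instance needs*
$$T>\tfrac1{10}\min\big\{(2^{10}\epsilon)^{-b},\ 4^{d-1}\big\}.$$

**Remark 2.** At the constant accuracy $\epsilon=2^{-12}$, the bound is $4^{\min\{b,d-1\}}/10$. With $b=1$, Proposition 3.1 reaches this accuracy in a number of steps independent of $d$.

The next theorem removes the sampling altogether.

**Theorem 4.2.** *Let $r\in(0,1/8]$ satisfy $10T(2r)^k\le1$. There is a random pair $\mu,\nu$ of $\alpha$-losses, with the same unique minimizer $x^*\in\mathbb B(0,1)$, for which the following holds. Every algorithm that makes $T$ queries to $f=(\mu+\nu)/2$ has $f(\bar x)\ge r^\alpha/32$ with probability at least $1/2$. This is so even if each query returns the germ of $f$ at the query point.*

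**Remark 3.** With $r=1/8$, constant accuracy requires $\Omega(4^d)$ queries. NGD minimizes a function that is everywhere $(\epsilon,\kappa,x^*)$-SLQC in $O(\kappa^2/\epsilon^2)$ steps (HLS, Theorem 4.1). So an average of two such losses can require $\kappa=2^{\Omega(d)}$, although each summand has $\kappa=1$.

### 4.2 The Construction

Write $x=(s,y)\in\mathbb R\times\mathbb R^k$ and let $n=40T$. The hidden parameters are independent:

- $\omega$ is uniform on $\{1,\dots,n\}^T$;
- $u$ is uniform on the ball of radius $1/2$ around the origin of $\mathbb R^k$.

For $0\le\ell\le T$, define
$$\delta_\ell=(8n)^{-\ell},\qquad a_\ell=3\sum_{j=1}^{\ell}\omega_j\delta_j,\qquad I_\ell=[a_\ell-\delta_\ell,\,a_\ell+\delta_\ell],$$
$$N_\ell(x)=\frac{(s-a_\ell)^2}{\delta_\ell^2}+\|y\|^2,\qquad x^*=(a_T,u).$$
Since $3\omega_j\delta_j\le\frac38\delta_{j-1}$, the intervals $I_\ell$ are nested and $0\le a_T-a_\ell\le\delta_\ell/2$. Hence $N_\ell(x^*)\le1/2$ for every $\ell$. As $N_0(x)=\|x\|^2$, this includes $\|x^*\|^2\le1/2$. Given $\omega_1,\dots,\omega_{\ell-1}$, the $n$ possible intervals $I_\ell$ are pairwise disjoint.

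**Lemma 4.1.** *For each $(\omega,u)$ there are nonnegative functions $F,Q$ on $\mathbb R^d$ with the following properties.*

1. *They are $C^\infty$ jointly in $(x,u)$, and strongly convex in $x$ with a modulus independent of $(\omega,u)$.*
2. *Both vanish at $x^*$, and both equal $\|x\|^2-7/8$ when $\|x\|\ge1$.*
3. *$Q(x)=\|x-x^*\|^2/64$ on $\mathbb B(x^*,1/8)$.*
4. *For $1\le t\le T$, the restriction of $F$ to the open set $\{s\notin I_t\}$ depends only on $\omega_1,\dots,\omega_t$.*

The proof is in Appendix A. By convexity, $F$ and $Q$ are at most $1/8$ on the unit ball.

Fix a smooth function $G$ with $G'>0$, such that $G(v)=v$ for $v\le1$ and $G'(v)=e^{-v}$ for large $v$. It serves to make the losses bounded. We will use the fact that a $C^1$ function with positive derivative, composed with a smooth strongly convex function, is strictly quasi-convex and has the same unique minimizer.

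Below we choose positive parameters $\sigma,\gamma,\lambda$, in this order. All choices are independent of $(\omega,u)$. This is possible because the hidden parameters range over a compact set, and the functions do not depend on them outside $\mathbb B(0,2)$.

**The masks.** Fix a smooth function $\chi_0$ on $\mathbb R^d$ that equals $1$ on $\mathbb B(0,1)$ and $0$ outside $\mathbb B(0,2)$. Fix a smooth function $\chi_1$ on $\mathbb R$ that equals $0$ on $(-\infty,3/4]$ and $1$ on $[1,\infty)$. For $\zeta=(\zeta_0,\zeta')\in[-\sigma,\sigma]^{d+1}$, let
$$F_\zeta(x)=F(x)+\chi_0(x)\,\chi_1(N_T(x))\,\big(\zeta_0+\langle\zeta',x\rangle\big),\qquad\mu_\zeta=\gamma\,G\circ F_\zeta.$$
Choose $\sigma$ so small that every $F_\zeta$ is strongly convex and is less than $1$ on the unit ball. The perturbation vanishes near $x^*$, because $N_T(x^*)\le1/2$. So $F_\zeta$ still attains its minimum value $0$ at $x^*$.

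The values, gradients and Hessians of $G\circ F_\zeta$ are uniformly bounded. Choose $\gamma$ so small that every $\mu_\zeta$ is a $2$-loss, and hence also a $1$-loss.

**The needle.** Let
$$V(x)=\frac{r^\alpha}{16}\Big[1-\Big(1-\frac{\|x-x^*\|^2}{r^2}\Big)_+^2\Big],\qquad\nu=V+\lambda\,G\circ Q.$$
The function $1-(1-\|x\|^2)_+^2$ is $2$-Lipschitz and has an $8$-Lipschitz gradient. Thus $V$ is $\frac18$-Lipschitz, and for $\alpha=2$ its gradient is $\frac12$-Lipschitz. Outside $\mathbb B(x^*,r)$, $V$ equals the constant $r^\alpha/16$.

By property 3 and convexity, $Q\ge r^2/64$ outside $\mathbb B(x^*,r)$. Therefore
$$V=\tfrac{r^\alpha}{16}\big[1-(1-64Q/r^2)_+^2\big]$$
everywhere, so $\nu$ is a $C^1$ function of $Q$ with positive derivative. It follows that $\nu$ is an $\alpha$-loss centered at $x^*$ for all sufficiently small $\lambda$.

### 4.3 Remaining Proofs

#### 4.3.1 Proof of Theorem 4.1

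Let $\mathcal D$ produce $\nu$ with probability $q$. Otherwise it produces $\mu_\zeta$, with $\zeta$ uniform on $[-\sigma,\sigma]^{d+1}$. Then
$$f(x)\ge qV(x)=qr^\alpha/16\qquad\text{for }x\notin\mathbb B(x^*,r).\tag{4}$$

*A reference oracle.* We define an oracle that does not depend on $u$. Let $x=(s,y)$ be the query at step $t$, and draw a minibatch as usual. If $s\in I_t$, the reference oracle returns zero. Otherwise it answers like the true oracle, with one change: when $\|x\|\le1$, every needle contributes value $r^\alpha/16$ and gradient $0$.

This answer depends on the hidden parameters only through $\omega_1,\dots,\omega_t$. Indeed, if $s\notin I_t$, then $N_T(x)>1$. So near $x$ we have $F_\zeta=F+\chi_0\cdot(\zeta_0+\langle\zeta',x\rangle)$, and property 4 applies to the masks. When $\|x\|>1$, the needle equals $r^\alpha/16+\lambda G(\|x\|^2-7/8)$ near $x$, which involves no hidden parameter.

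*Bad events.* Run the algorithm against the reference oracle. Its query $x_t=(s_t,y_t)$ is independent of $(\omega_t,u)$, and its output is independent of $u$. For any fixed $y$, we have $\Pr[\|y-u\|\le r]\le(2r)^k$. This gives the following bounds.

- The event $A_t$, that $s_t\in I_t$, has probability at most $1/n$.
- The event $B_t$, that minibatch $t$ contains no mask, has probability $q^b$.
- The event $C_t$, that minibatch $t$ contains a needle and $x_t\in\mathbb B(x^*,r)$, has probability at most $\min\{1,bq\}(2r)^k$. Here we use that the minibatch is drawn after $x_t$ is chosen.
- The event $\bar x\in\mathbb B(x^*,r)$ has probability at most $(2r)^k\le1/4$.

*Comparing the oracles.* Fix $(\omega,u)$, the query $x=x_t$, and the set of positions in the minibatch that hold needles. Suppose that none of $A_t,B_t,C_t$ occurs. Let $j<b$ be the number of needles. If $j=0$ or $\|x\|>1$, the two oracles agree.

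Otherwise, each needle contributes
$$(r^\alpha/16,\,0)+\lambda\,(Q(x),\nabla Q(x))$$
to the true answer, before division by $b$. Each mask contributes
$$\gamma\,\big(F(x)+\zeta_0+\langle\zeta',x\rangle,\ \nabla F(x)+\zeta'\big).$$
So the true answer is the reference answer with the parameter $\zeta$ of the first mask shifted by
$$\Delta=\frac{j\lambda}\gamma\Big(Q(x)-\langle\nabla Q(x),x\rangle,\ \nabla Q(x)\Big).$$
The uniform law on $[-\sigma,\sigma]^{d+1}$ is within total variation distance $\|\Delta\|_1/(2\sigma)$ of its shift by $\Delta$. Both $Q$ and $\nabla Q$ are uniformly bounded on the unit ball. We may therefore choose $\lambda$ so small that this distance is always at most $1/n$.

*Conclusion.* Couple the true and reference runs by giving them the same hidden parameters, internal randomness and needle positions. While their histories agree, couple their answers optimally. The probability that the runs ever differ is at most
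$$T\Big(\frac2n+q^b+\min\{1,bq\}(2r)^k\Big)\le\frac1{20}+\frac1{10}+\frac1{10}=\frac14.$$
Hence the true output lies outside $\mathbb B(x^*,r)$ with probability at least $1/2$. Now apply (4). ∎

#### 4.3.2 Proof of Theorem 4.2

Here the mask cancels the slope of the needle exactly. Keep $\nu$ as above, and put
$$\mu=\gamma\,G\circ\Big(F-\frac\lambda\gamma Q\Big).$$
The Hessian of $Q$ is uniformly bounded. So there is $\theta_0\in(0,1/2]$ such that $F-\theta Q$ is strongly convex for all $\theta\in[0,\theta_0]$. Its value and gradient vanish at $x^*$. Choose $\gamma$ so that $\gamma\,G\circ(F-\theta Q)$ is a $2$-loss for all these $\theta$. Then choose $\lambda\le\gamma\theta_0$ so small that $\nu$ is an $\alpha$-loss.

On a neighborhood of the closed unit ball, $G$ acts as the identity on both arguments, and
$$2f=\gamma F+V.$$
Outside the unit ball, $f$ does not depend on $(\omega,u)$.

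Define a reference oracle that returns nothing at step $t$ if $s_t\in I_t$. Otherwise it returns the germ at $x_t$ of the function obtained from $f$ by replacing $V$ with the constant $r^\alpha/16$. By property 4, its answer depends only on $\omega_1,\dots,\omega_t$.

The true and reference runs agree unless some reference query has $s_t\in I_t$ or $x_t\in\mathbb B(x^*,r)$. As in the previous proof, the probability that this happens, or that the reference output lies in $\mathbb B(x^*,r)$, is at most
$$\frac Tn+T(2r)^k+\frac14<\frac12.$$
Outside that ball, $f\ge V/2=r^\alpha/32$. ∎

## 5 An Algorithm with the Optimal Exponent

The lower bound leaves two ways to make progress: wait for a minibatch in which every loss is large, or search a $(d-1)$-dimensional set for a well. The algorithm tries both.

For an ellipsoid $E$ with center $o$, we use the following notation.

- $E^\circ=o+\frac1{2d}(E-o)$ is its *core*.
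- $S$ is the intersection of $E$ with the hyperplane through $o$ orthogonal to a shortest axis.
- $Z=o+\frac1{4d}(S-o)$.

We also need the standard shallow-cut update. Appendix B gives the calculation.

**Lemma 5.1.** *If a closed half-space $H$ does not contain $E^\circ$, then $E\cap H$ lies in an explicit ellipsoid of volume at most $e^{-1/(16d)}\operatorname{vol}(E)$.*

To *cut by $H$* means to replace $E$ by this ellipsoid. Set
$$\tau=\frac1{dT},\qquad J=\lfloor16d^2\log(2dT)\rfloor+1,\qquad m=\Big\lfloor\frac T{2J}\Big\rfloor,\qquad p=\frac{4J\log(JT)}T.$$
A query at $y$ that returns the gradient $g$ defines the set
$$H(y,g)=\{x:\langle g,x-y\rangle\le\tau\|g\|\}.$$
We call the query *successful* if $H(y,g)$ does not contain $E^\circ$. This forces $g\ne0$.

> **Algorithm 1: Ellipsoid method with slice search**
>
> Start with $E=\mathbb B(0,2)$ and repeat the following stage.
>
> 1. If some $z\in E^\circ$ has $\|z\|>2$, cut by $\{x:\langle z,x\rangle\le2\|z\|\}$ and start a new stage.
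> 2. For up to $m$ rounds, query one uniformly random point of $Z$ and one of $S$. At the first successful query, cut by its half-space and start a new stage.
> 3. If no query was successful, stop and return a fresh uniformly random point of $Z$.

**Theorem 5.1.** *On every $\alpha$-instance, Algorithm 1 makes at most $T$ queries and satisfies*
$$\mathbf Ef(\bar x)\le C\min\big\{p^{1/b},\ d^2\log(2T)\,p^\rho\big\}.$$

Since $p=O(d^2\log^2(2dT)/T)$ and $\rho\le1$, the second term gives the upper bound in Theorem 3.1.

**Remark 4.** The first term shows that $\tilde O(d^2(C/\epsilon)^b)$ queries suffice. Together with Corollary 4.1, the complexity in dimension $d\ge1+b\log_4(1/\epsilon)$ is $(\Theta(1/\epsilon))^b$, up to a factor $\tilde O(d^2)$.

The proof rests on the next lemma, which says that a low chance of success certifies a small error. For a given $E$, let $\pi(y)$ be the probability that a query at $y$ is successful.

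**Lemma 5.2.** *Suppose that $x^*\in E$ and $E^\circ\subseteq\mathbb B(0,2)$. Suppose also that the average of $\pi$ is at most $p$ both over $Z$ and over $S$. Then, for $z$ uniform on $Z$ and every $r\in(0,1]$,*
$$\mathbf Ef(z)\le32d\tau+p+9r^\alpha p^{1/b}+9p\,(4d)^k\int_r^1s^{\alpha-1-k}\,ds.\tag{5}$$

*Proof of Theorem 5.1.* By Lemma 3.1, every half-space used in a cut contains $\mathbb B(x^*,\tau)$. So $E$ always contains this ball. By Lemma 5.1, the number of cuts is at most $16d^2\log(2/\tau)<J$. The algorithm therefore stops within $J$ stages and makes at most $2mJ\le T$ queries.

If $p\ge1$, the claimed bound is trivial. Otherwise $m\ge T/(4J)$, and so $(1-p)^m\le1/(JT)$. This bounds the probability of stopping in any given stage in which one of the two averages of $\pi$ exceeds $p$. Since $f\le1$, such stages contribute at most $1/T$ to the expected error. In every other case Lemma 5.2 applies to the output.

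We have $d\tau=1/T\le p\le p^\rho\le p^{1/b}$. Taking $r=1$ in (5) thus gives the first bound.

For the second bound, let
$$r=\min\{1,\ 4d\,p^{(1-1/b)/k}\},\qquad\beta=\min\{\alpha,k\}.$$
If $r=1$, the integral vanishes. If $r<1$, then $p(4d)^k=p^{1/b}r^k$, and $r^ks^{\alpha-k}\le r^\beta$ for $r\le s\le1$. In both cases, the last two terms of (5) sum to at most
$$9p^{1/b}r^\beta\big(1+\log(1/r)\big).$$
Finally, $p^{1/b}r^\beta\le(4d)^2p^\rho$ and $r\ge p\ge1/T$. ∎

### 5.1 Proof of Lemma 5.2

Let $w$ be the length of the shortest semi-axis of $E$. For $z\in Z$ and $x\in E$, the triangle inequality in the norm with unit ball $E-o$ gives
$$\mathbb B\Big(z,\frac w{4d}\Big)\subseteq E^\circ,\qquad z+\frac{z-x}{8d}\in E^\circ.\tag{6}$$

**Case 1: $w>4d\tau$.** By the first part of (6), a query at $z\in Z$ is successful whenever $g\ne0$. By Lemma 3.1, this happens whenever $\psi_1(z)>0$. Hence $\mathbf Ef(z)\le\Pr[\psi_1(z)>0]\le p$.

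**Case 2: $w\le4d\tau$.** Put $\theta=8d\tau$. Let $\tilde x$ be the orthogonal projection of $x^*$ onto the hyperplane of $S$. This projection is along an axis of $E$, so $\tilde x\in S$ and $\|\tilde x-x^*\|\le w$. For $z\in Z$ and $0<s\le1$, define
$$y_s=\tilde x+s(z-\tilde x)\in S.$$
Note that $\|z-\tilde x\|\le\|z-x^*\|\le3$. We will bound both terms of
$$f(z)=f(y_r)+\int_r^1\langle\nabla f(y_s),z-\tilde x\rangle\,ds.\tag{7}$$

*The first term.* Suppose that all $b$ losses of a minibatch exceed $\theta$ at $z$. Lemma 3.1 then gives $\langle g,z-x^*\rangle>\theta\|g\|$. The point $z+(z-x^*)/(8d)$ lies in $E^\circ$ by (6), but it lies outside $H(z,g)$. So the query at $z$ is successful. It follows that
$$\mathbf E_z\big[\Pr_\psi[\psi(z)>\theta]^b\big]\le p,$$
and Jensen's inequality gives
$$\Pr_{z,\psi}[\psi(z)>\theta]\le p^{1/b}.\tag{8}$$

The point $y_r$ is within distance $w$ of $x^*+r(z-x^*)$. At the latter point, $\psi$ is at most $\psi(z)$ by monotonicity along rays, and at most $(3r)^\alpha$ by (2). Therefore
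$$\psi(y_r)\le w+\theta+(3r)^\alpha\,\mathbf 1[\psi(z)>\theta].$$
Taking expectations and using (8),
$$\mathbf Ef(y_r)\le w+\theta+9r^\alpha p^{1/b}.\tag{9}$$

*The integral.* Let $g$ be a minibatch gradient at $y_s$. By (6), the point $z'=z+(z-\tilde x)/(8d)$ lies in $E^\circ$. Moreover,
$$z'-y_s=\Big(1-s+\frac1{8d}\Big)(z-\tilde x).$$
If the query is unsuccessful, then $\langle g,z'-y_s\rangle\le\tau\|g\|\le\tau$, and so $\langle g,z-\tilde x\rangle\le\theta$. Whether or not it is successful, (2) and $\|y_s-x^*\|\le3s+w$ give
$$\langle g,z-\tilde x\rangle\le3(3s+w)^{\alpha-1}\le9s^{\alpha-1}+3w.$$
Averaging over the minibatch,
$$\langle\nabla f(y_s),z-\tilde x\rangle\le\theta+3w+9s^{\alpha-1}\pi(y_s).$$

For fixed $s$, the point $y_s$ is uniform on a subset of $S$ of relative $k$-dimensional volume $(s/(4d))^k$. Hence $\mathbf E\,\pi(y_s)\le p\,(4d/s)^k$. Substituting these bounds and (9) into (7), and using $2\theta+4w\le32d\tau$, proves (5). ∎

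**Remark 5.** The same proof applies to exact gradients of $f$. By Lemma 3.1, these also give valid cuts, and they are nonzero wherever $f>0$. Replacing the right side of (8) by $1$ gives the rate $\tilde O(T^{-\min\{1,\alpha/k\}})$ for fixed $d$. Theorem 4.2 with $r=\frac18(10T)^{-1/k}$ gives $\Omega(T^{-\alpha/k})$. So when $\alpha\le k$, averages of two losses already attain the worst-case exponent for arbitrary mixtures.

## 6 Discussion

A common minimizer makes quasi-convex losses easy to optimize one sample at a time, but it does not make their averages tractable. Theorem 3.1 gives the cost of averaging for each batch size and dimension.

The hard instances have plateaus whose slope shrinks with $T$, and some such flatness is necessary. Suppose that every loss satisfies $\|\nabla\psi\|\ge\theta\psi$ for some $\theta>0$. Lemma 3.1 then gives $\langle\nabla f_t(x),x-x^*\rangle\ge\theta f_t(x)^2$, so every minibatch is $(\epsilon,1/(\theta\epsilon),x^*)$-SLQC. The analysis of the sigmoid model in HLS likewise uses a lower bound on the slope. Normalization removes the need for such a bound when there is one loss, but no algorithm removes it for an average.

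Two questions remain open. First, if no dependence on $d$ is allowed, our bounds leave a gap between $(c/\epsilon)^b$ and the $\epsilon^{-2b}$ of Proposition 3.1. Second, Theorem 4.1 assumes a fresh minibatch for each query, as in HLS. We do not know the optimal exponent when a minibatch may be queried repeatedly.

## A Proof of Lemma 4.1

We glue quadratics together with a smooth maximum. Let $h$ be a smooth convex function with $h(v)=|v|$ for $|v|\ge1/16$. One is obtained by mollifying $|v|$ with an even kernel. Then $h(v)\ge|v|$ and $|h'|\le1$.

Let $N$ be one of the quadratics $N_\ell$. Let $P\ge0$ be a smooth strongly convex function with
$$P\le N/16\quad\text{on }\{N\ge1\}.\tag{10}$$
Define
$$[N,P]=\tfrac12\big(N-\tfrac78+P\big)+\tfrac12\,h\big(N-\tfrac78-P\big).$$
This function is smooth, and it is at least $P$, so it is nonnegative. Its Hessian is
$$\tfrac{1+h'}2\nabla^2N+\tfrac{1-h'}2\nabla^2P+\tfrac{h''}2\,\nabla(N-P)\nabla(N-P)^{\top}.$$
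Since $\nabla^2N\succeq2I$, it is strongly convex, with modulus at least the smaller of $2$ and the modulus of $P$.

On $\{N\ge1\}$, (10) gives $N-\frac78-P\ge\frac1{16}$. On $\{N\le3/4\}$, we have $N-\frac78-P\le-\frac18$. Hence
$$[N,P]=N-\tfrac78\ \text{ on }\{N\ge1\},\qquad[N,P]=P\ \text{ on }\{N\le\tfrac34\}.\tag{11}$$

**The function $Q$.** Let $Q=[N_0,\ \|x-x^*\|^2/64]$. Condition (10) holds because $\|x-x^*\|\le2\|x\|$ when $\|x\|\ge1$. Since $1/\sqrt2+1/8<\sqrt3/2$, the ball $\mathbb B(x^*,1/8)$ lies in $\{N_0\le3/4\}$. All the claims about $Q$ now follow from (11) and the Hessian formula.

**The function $F$.** Start from $F_{T+1}(x)=\|x-x^*\|^2$. For $\ell=T,T-1,\dots,0$, let
$$F_\ell=[N_\ell,\ \eta_\ell F_{\ell+1}],$$
and put $F=F_0$. The constants $\eta_\ell>0$ are chosen as follows. Each $F_{\ell+1}$ equals a quadratic outside a bounded set, and the hidden parameters range over a compact set. So $F_{\ell+1}(x)/(1+\|x\|^2)$ is bounded uniformly in $(x,\omega,u)$. On $\{N_\ell\ge1\}$ we also have $1+\|x\|^2\le4N_\ell(x)$. Thus a small enough $\eta_\ell$, independent of $(\omega,u)$, ensures (10).

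Property 1 follows by induction. Since $N_\ell(x^*)\le1/2$ for all $\ell$, (11) shows that $F$ is a positive multiple of $\|x-x^*\|^2$ near $x^*$. Together with (11) for $\ell=0$, this gives property 2.

Finally, on $\{s\notin I_t\}$ we have $N_t>1$, and so $F_t=N_t-7/8$ there. On this set, $F$ is therefore a fixed function of $N_0,\dots,N_t$. These depend only on $\omega_1,\dots,\omega_t$, which proves property 4. ∎

## B Proof of Lemma 5.1

After an affine change of coordinates, $E$ is the unit ball. Write $x=(s,y)$ and $a=1/(2d)$. Since $H$ misses a point of $\mathbb B(0,a)$, we may rotate so that $H\subseteq\{s\ge-a\}$. For $\theta=1/(d+2)$, every point of $E\cap H$ satisfies
$$s^2+\|y\|^2-1+\theta(s-1)(s+a)\le0.$$
Completing the square turns this into $(1+\theta)(s-s_0)^2+\|y\|^2\le L$ for some $s_0$, where
$$L=1+\theta a+\frac{\theta^2(1-a)^2}{4(1+\theta)}\le1+\theta a+\frac{\theta^2}4.$$
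The ratio of the volume of this ellipsoid to that of $E$ is $(L^d/(1+\theta))^{1/2}$. Its logarithm is at most
$$\frac12\Big(\frac\theta2+\frac{d\theta^2}4-\theta+\frac{\theta^2}2\Big)=-\frac1{8(d+2)}\le-\frac1{16d}.\qquad∎$$
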